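# An Extrapolated Levenberg-Marquardt Algorithm for Nearly Singular Systems: Polynomial Time from a Warm Start at Typical Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P:\mathbb R^n\to\mathbb R^m$ be any nonconstant polynomial map of degree at most $D$. Let $x^*$ be a Gaussian perturbation of an arbitrary point, with standard deviation $s$ in each coordinate. We give an algorithm of Levenberg-Marquardt type for the system $P(x)=P(x^*)$. With probability at least $1-\theta$, it converges to a solution from every initial point within distance $\delta/8$ of $x^*$, where $\delta$ is a constant multiple of $s\theta/(n^2D\log(enD))$. This radius does not depend on the coefficients or the conditioning, and the solutions need not be isolated.

In exact arithmetic, accuracy $\varepsilon$ takes $O(\log^2(2\kappa)+\log\log(\delta/\varepsilon))$ iterations, where $\kappa$ is the condition number of the initial Jacobian. Monotone Levenberg-Marquardt and trust region methods can need order $\sqrt\kappa$ iterations in the same setting. For rational $P$ and rational initial points, with $P(x^*)$ available to any requested precision, the algorithm runs in polynomial time in the bit model, with no assumption on $\kappa$.

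*Key words:* Nearly singular nonlinear equations, Levenberg-Marquardt method, Trust region algorithm, Smoothed analysis, Polynomial time.

## 1. Introduction

This paper concerns the system of nonlinear equations
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^m$ is real analytic with Jacobian $J(x)$. Any relation between $m$ and $n$ is allowed. We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. The condition number $\kappa$ of a nonzero matrix is the ratio of its largest singular value to its smallest positive one.

The Levenberg-Marquardt step [2, 3]
$$d_k=-(J(x_k)^TJ(x_k)+\lambda_kI)^{-1}J(x_k)^TF(x_k)\tag{1.2}$$
is meant for Jacobians that are singular or nearly singular. Under a local error bound $\|F(x)\|\ge c\,\mathrm{dist}(x,F^{-1}(0))$, it converges quadratically for $\lambda_k=\|F(x_k)\|^2$ [4] and for $\lambda_k=\|F(x_k)\|$ [5]. Fan [1] takes $\lambda_k=\mu_k\|F(x_k)\|$ and adjusts $\mu_k$ by a trust region test, which also gives global convergence to stationarity.

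These results allow singular values that vanish exactly, but say little about small positive ones. The neighbourhood in which they give fast convergence shrinks to a point as $c\to0$. Outside it, the general complexity bounds are powers of the reciprocal tolerance [6]; see [7] for recent lower bounds. Yet $\kappa$ can be exponentially large at every real point. This happens for the power sums $\sum_i x_i^j$, $j=1,\dots,n$, whose Jacobian is a scaled Vandermonde matrix [21].

Hanke [8] avoids the dependence on small singular values by assuming a tangential cone condition. Its radius of validity can, however, tend to zero with $1/\kappa$ at every point of a simple polynomial map (see Section 5). Transtrum, Machta and Sethna [9] observe that very ill-conditioned models tend to have small extrinsic curvature, and propose a second order correction of (1.2). Higher order corrections are studied in [10]. Polynomial time bounds for homotopy methods [11, 12] concern complex square systems with random coefficients, and the smoothed analysis in [13] perturbs the objective function.

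We leave the map untouched and perturb only the solution. Thus $F=P-P(x^*)$, where $P$ is an arbitrary nonconstant polynomial map of degree at most $D$, and $x^*$ has distribution $N(\hat x,s^2I)$ with $\hat x$ arbitrary. This is the usual model of parameter identification, and it preserves the structural rank deficiency and ill-conditioning of $P$. Let $r$ be the maximal rank of $P'$, let $0<\theta<1$, and put
$$\delta_0=\frac{s\,\theta}{4080\,r^2D\,(1+\log(rD))}.\tag{1.3}$$

Our main result, Theorem 4.1, holds with probability at least $1-\theta$, simultaneously for all initial points within $\delta_0/8$ of $x^*$. From each of them, $O(\log^2(2\kappa))$ iterations reach the region of quadratic convergence. The implied constant is absolute. For rational input and sufficiently precise data, a solution is approximated in polynomial time in the bit model. We know of no earlier polynomial time bound for this problem without a hypothesis on the conditioning.

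The analysis uses the following property in place of an error bound.

**Definition 1.1.** Let $x^*\in\mathbb R^n$ and $B=\{x\in\mathbb C^n:\|x-x^*\|\le\delta\}$. We say that $F$ has a *flat graph* on $B$ if it extends holomorphically to a neighbourhood of $B$ and, for all $x,y\in B$, $\tau>0$ and $v\in\mathbb C^n$,
$$\min_{w\in\mathbb C^n}\big\|(\tau v,J(x)v)-(\tau w,J(y)w)\big\|\le\tfrac16\big\|(\tau v,J(x)v)\big\|.\tag{1.4}$$

This says that, for each $\tau$, the tangent spaces of the graph of $F/\tau$ are nearly parallel. That graph is the "model graph" of [9]. Every linear map satisfies (1.4), and adding a constant to $F$ does not affect it.

Section 2 gives the algorithm and relates it to the trust region subproblem. Section 3 bounds the number of iterations when the graph is flat. Section 4 shows that the graph is flat near a randomly perturbed point, proves the main result, and extends the iteration bound to analytic maps. Section 5 contains lower bounds and examples.

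## 2. Extrapolated Levenberg-Marquardt Algorithm and Trust Region

Let $x_0$ be the initial point and $A=J(x_0)$. The trust region subproblem at $x_0$ is
$$\min\ \|F(x_0)+Ad\|^2\qquad\text{s.t. }\|d\|\le\Delta.$$
When its multiplier $\lambda$ is positive, its solution is the step (1.2), characterized by
$$A^T(F(x_0)+Ad)+\lambda d=0.\tag{2.1}$$
The algorithms of [1] choose a point on this curve and then linearize again. We instead replace the linear model in (2.1) by $F$ itself, and follow the curve
$$A^TF(x)+\lambda(x-x_0)=0\tag{2.2}$$
from large to small $\lambda$.

Centring the penalty at $x_0$ goes back to Bakushinskii [14], and equation (2.2) occurs in regularization theory [15]. Polynomial predictors are standard in continuation [16], and extrapolation in the regularization parameter is used for linear systems in [17]. Here the order of the predictor grows like $\log\kappa$.

**Algorithm 2.1.** (Extrapolated Levenberg-Marquardt algorithm)

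*Step 1.* Given $x_0\in\mathbb R^n$ and an integer $q\ge2$, put $A=J(x_0)$ and choose $a\ge\|A\|$, $a>0$. Set $\lambda_0=16^qa^2$, $x_{-1}=\dots=x_{1-q}=x_0$, $k:=1$.

*Step 2.* Set
$$\lambda_k=\Big(1-\frac1{17q}\Big)\lambda_{k-1},\qquad y_k=\sum_{j=1}^q(-1)^{j-1}\binom qj x_{k-j}.\tag{2.3}$$

*Step 3.* Solve
$$(A^TJ(y_k)+\lambda_kI)\,d_k=-A^TF(y_k)-\lambda_k(y_k-x_0),\tag{2.4}$$
and set $x_k=y_k+d_k$.

*Step 4.* If $\lambda_k>4^{2-q}a^2$, set $k:=k+1$ and go to Step 2. Otherwise set $K=k$.

*Step 5.* Let $A=U\Sigma V^T$ be the reduced singular value decomposition, with $\Sigma$ nonsingular. For $k=K,K+1,\dots$ set
$$x_{k+1}=x_k-V\,(U^TJ(x_k)V)^{-1}U^TF(x_k).\tag{2.5}$$

Each iteration evaluates $F$ and $J$ once and solves one linear system. The weights in (2.3) sum to one, so $y_1=x_0$ and $d_1$ is an ordinary Levenberg-Marquardt step. In general, (2.4) is a Newton step for (2.2). The residual is not required to decrease.

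The spacing of the numbers $\log\lambda_k$ is
$$h=-\log\Big(1-\frac1{17q}\Big)\in\Big[\frac1{17q},\frac1{16q}\Big].$$
Step 4 gives $(K-1)h<(6q-4)\log2$. Hence
$$K\le71q^2,\qquad 15\cdot4^{-q}a^2<\lambda_K\le16\cdot4^{-q}a^2.\tag{2.6}$$

## 3. Local Convergence

To cover inexact data, we do not yet require $F(x^*)=0$.

**Assumption 3.1.** $F$ has a flat graph on the ball $B$ of radius $\delta$ about $x^*$. The initial point satisfies $\|x_0-x^*\|\le\delta/8$, and $A=J(x_0)\neq0$.

Let $\sigma$ be the smallest positive singular value of $A$, and put $\nu=\|F(x^*)\|$. For $\lambda\in\mathbb C$ with $\operatorname{Re}\lambda>0$, write
$$\tau=|\lambda|^{1/2},\qquad S=(A^TA+\tau^2I)^{1/2}.$$
The matrix $[(\lambda/\tau)I,\ A^T]$ times its conjugate transpose is $S^2$. Therefore
$$\|S^{-1}(A^Ty+\lambda p)\|\le\|(\tau p,y)\|,\qquad p\in\mathbb C^n,\ y\in\mathbb C^m.\tag{3.1}$$

We need two lemmas.

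**Lemma 3.1.** *Under Assumption 3.1, the following hold for every $x\in B$.*

*(a) $\|J(x)\|\le2a$. Moreover, $J$ has Lipschitz constant $4a/\delta$ on the ball of radius $\delta/2$ about $x^*$.*

*(b) $\|J(x)v\|\ge\frac\sigma2\|v\|$ for all $v$ in the range of $A^T$.*

*(c) For $\operatorname{Re}\lambda>0$ and $v\in\mathbb C^n$,*
$$\|(\tau v,J(x)v)\|\le2\,\|S^{-1}(A^TJ(x)+\lambda I)v\|.\tag{3.2}$$
*In particular, $\|(A^TJ(x)+\lambda I)^{-1}\|\le2/|\lambda|$.*

*Proof.* Write $J=J(x)$. For given $v$ and $\tau>0$, let $w$ be the minimizer in (1.4) with $y=x_0$. Since $\sqrt2/6<1/4$,
$$\tau\|v-w\|+\|Jv-Aw\|\le\tfrac14(\tau\|v\|+\|Jv\|).\tag{3.3}$$

Taking $\tau=a$, we get
$$\|Jv\|\le a\|v\|+a\|v-w\|+\|Jv-Aw\|\le\tfrac54a\|v\|+\tfrac14\|Jv\|.$$
Thus $\|J\|\le2a$. Cauchy's estimate on discs of radius $\delta/2$ gives the Lipschitz constant, which proves (a).

For (b), take $\tau=\sigma$ and let $w_1$ be the orthogonal projection of $w$ onto the range of $A^T$. Then $\|v-w_1\|\le\|v-w\|$ and $\sigma\|w_1\|\le\|Aw\|$. By (3.3),
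$$\sigma\|v\|\le\sigma\|v-w\|+\|Jv-Aw\|+\|Jv\|\le\tfrac14\sigma\|v\|+\tfrac54\|Jv\|,$$
and (b) follows.

For (c), take $\tau=|\lambda|^{1/2}$, put $z=(\tau v,Jv)$, and write
$$(A^TJ+\lambda I)v=(A^TA+\lambda I)w+\big[A^T(Jv-Aw)+\lambda(v-w)\big].$$
For real $t\ge0$ we have $|t+\lambda|\ge(t+\tau^2)/\sqrt2$. Consequently
$$\|S^{-1}(A^TA+\lambda I)w\|\ge\|Sw\|/\sqrt2.$$
The vector $(\tau w,Aw)$ is the orthogonal projection of $z$ onto a subspace, so (1.4) gives
$$\|Sw\|^2=\|(\tau w,Aw)\|^2\ge\tfrac{35}{36}\|z\|^2.$$
By (3.1) and (1.4), $S^{-1}$ maps the bracket to a vector of norm at most $\|z\|/6$. Since $\sqrt{35/72}-1/6>1/2$, we obtain (3.2). The bound on the inverse follows from $\|S^{-1}\|\le1/\tau$. ∎

The next lemma shows that the curve (2.2), as a function of $\log\lambda$, is bounded and holomorphic in a strip whose width is independent of the singular values. The parameter $u$ scales the error in the data.

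**Lemma 3.2.** *Under Assumption 3.1, let*
$$\Omega=\{(\lambda,u)\in\mathbb C^2:\ \operatorname{Re}\lambda>0,\ |u|\nu<|\lambda|^{1/2}\delta/8\}.$$
*There is a holomorphic map $X:\Omega\to B$, real for real arguments, such that $X=X(\lambda,u)$ satisfies*
$$A^T\big(F(X)-(1-u)F(x^*)\big)+\lambda(X-x_0)=0,\tag{3.4}$$
$$\|X-x^*\|\le0.36\,\delta,\qquad\|F(X)-F(x^*)\|\le0.36\,\tau\delta.\tag{3.5}$$

*Proof.* The left side of (3.4), evaluated at $x^*$, is $g=uA^TF(x^*)+\lambda(x^*-x_0)$. By (3.1), $\|S^{-1}g\|\le\sqrt2\,\tau\delta/8$. Consider
$$\gamma'(t)=-(A^TJ(\gamma(t))+\lambda I)^{-1}g,\qquad\gamma(0)=x^*.$$
While $\gamma$ stays in $B$, inequality (3.2) gives
$$\|(\tau\gamma',J(\gamma)\gamma')\|\le\sqrt2\,\tau\delta/4<0.36\,\tau\delta.$$
Hence the solution exists on $[0,1]$, and $X=\gamma(1)$ satisfies (3.5). Along $\gamma$, the left side of (3.4) equals $(1-t)g$, which vanishes at $t=1$.

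The differential equation depends holomorphically on $(\gamma,\lambda,u)$ and is real for real arguments. Therefore $X$ is holomorphic in $(\lambda,u)$ and real for real arguments. ∎

**Theorem 3.1.** *Let Assumption 3.1 hold, and suppose $\nu\le2^{-q}a\delta/4$. Allow each $x_k$ in Step 3 to be perturbed by a real vector of norm at most $16^{-q}\delta/2$. Then Steps 1–4 are well defined, all their points lie within $\delta/2$ of $x^*$, and after $K\le71q^2$ iterations*
$$\|F(x_K)\|\le2^{1-q}a\delta.\tag{3.6}$$
*Moreover, there is a real point $\bar x\in x_0+\operatorname{range}(A^T)$ such that $F(\bar x)=F(x^*)$, $\|\bar x-x^*\|\le0.36\,\delta$, and*
$$\|x_K-\bar x\|\le17\cdot2^{-q}\,\delta\,a/\sigma.\tag{3.7}$$

*Proof.* The algorithm is invariant under rescaling of $x$ and $F$, so we assume $a=\delta=1$. Define $\lambda_k=\lambda_0e^{-kh}$ also for $k<0$, and put
$$X_k=X(\lambda_k,1),\qquad \beta=16^{-q}.$$

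We first bound the error of extrapolation. Let $\varphi(t)=X(e^t,1)$. On the closed disc of radius one about any real $t\ge\log\lambda_K$, the exponential has positive real part. By (2.6), its modulus exceeds $15\cdot4^{-q}/e>4^{1-q}$. Since $\nu\le2^{-q}/4$, Lemma 3.2 applies on this disc. Cauchy's estimate for $\varphi-x^*$ gives $\|\varphi^{(q)}(t)\|\le0.36\,q!$. A difference of order $q$ with spacing $h$ is bounded by $h^q$ times the supremum of the $q$th derivative. Thus, for $k\le K$,
$$\Big\|\sum_{j=0}^q(-1)^j\binom qjX_{k-j}\Big\|\le0.36\,h^qq!\le(hq)^q\le\beta.\tag{3.8}$$

We now prove by induction that
$$\|x_k-X_k\|\le\beta,\qquad 1-q\le k\le K.\tag{3.9}$$
For $k\le0$, relations (3.4), (3.5) and Lemma 3.1(a) give
$$\|x_0-X_k\|\le\frac{\|F(X_k)\|}{\lambda_k}\le\frac{\nu+0.72}{16^q}\le\beta.$$
Let $1\le k\le K$ and assume (3.9) for the earlier indices. By (2.3) and (3.8),
$$\|y_k-X_k\|\le(2^q-1)\beta+\beta=8^{-q}.$$
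In particular $\|y_k-x^*\|\le0.36+1/64<1/2$, and (2.4) is uniquely solvable. Since $X_k$ solves (2.2) with $\lambda=\lambda_k$,
$$(A^TJ(y_k)+\lambda_kI)(y_k+d_k-X_k)=A^T\big(F(X_k)-F(y_k)-J(y_k)(X_k-y_k)\big).$$
Lemma 3.1(a), (c) and (2.6) yield
$$\|y_k+d_k-X_k\|\le\frac2{\lambda_k}\cdot2\cdot64^{-q}\le\frac4{15}\beta.$$
Adding the permitted perturbation $\beta/2$ proves (3.9). In particular, $x_k$ also lies within $1/2$ of $x^*$.

From (2.6), (3.5) and (3.9) we obtain
$$\|F(x_K)\|\le\nu+0.36\cdot4\cdot2^{-q}+2\beta\le2^{1-q},$$
which is (3.6).

Finally, put $z(u)=X(\lambda_Ku^2,u)$ for $0<u\le1$. These arguments belong to $\Omega$, and $z(1)=X_K$. By (3.4), $z(u)-x_0$ lies in the range of $A^T$, and hence so does $z'(u)$. Differentiating (3.4) gives
$$(A^TJ(z)+\lambda_Ku^2I)\,z'=-A^TF(x^*)-\lambda_Ku^2\cdot\frac{2(z-x_0)}u.$$
We have $\|z-x_0\|\le0.485$. Applying (3.1) and (3.2) with $\lambda=\lambda_Ku^2$, we find
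$$\|J(z)z'\|\le2\big(\nu^2+4\lambda_K\|z-x_0\|^2\big)^{1/2}\le8\cdot2^{-q}.$$
Lemma 3.1(b) gives $\|z'\|\le16\cdot2^{-q}/\sigma$. Thus $z(u)$ has a limit $\bar x$ as $u\to0$, within $16\cdot2^{-q}/\sigma$ of $X_K$. By (3.5), $F(\bar x)=F(x^*)$ and $\|\bar x-x^*\|\le0.36$. Since $\sigma\le1$, (3.9) now implies (3.7). ∎

If $0<\nu\le a\delta/16$, the largest admissible $q$ gives $\|F(x_K)\|\le16\nu$. So inexact data are fitted to within a constant multiple of the noise level. For exact data we have the following result.

**Theorem 3.2.** *Let Assumption 3.1 hold with $F(x^*)=0$. Take $a=\|A\|$, $\kappa=a/\sigma$ and $q=\lceil\log_2(300\kappa^2)\rceil$. In exact arithmetic, Algorithm 2.1 converges quadratically to a solution $\bar x$ of (1.1). For $0<\varepsilon\le\delta/2$, it reaches $\|x_k-\bar x\|\le\varepsilon$ within*
$$71\lceil\log_2(300\kappa^2)\rceil^2+\lceil\log_2\log_2(\delta/\varepsilon)\rceil\tag{3.10}$$
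*iterations.*

*Proof.* Let $\bar x$ be given by Theorem 3.1. Equation (2.4) can be written as
$$\lambda_k(x_k-x_0)=-A^T(F(y_k)+J(y_k)d_k).$$
Together with (2.5), this shows that $x_k-\bar x$ lies in the range of $V$ for $k\ge K$.

As $\lambda\downarrow0$, we have $S^{-1}A^T\to VU^T$ and $\lambda S^{-1}\to0$. Hence (3.2) gives $\|J(x)v\|\le2\|U^TJ(x)v\|$. By Lemma 3.1(b),
$$\|(U^TJ(x)V)^{-1}\|\le4/\sigma,\qquad x\in B.$$
From (2.5),
$$x_{k+1}-\bar x=V(U^TJ(x_k)V)^{-1}U^T\big(F(\bar x)-F(x_k)-J(x_k)(\bar x-x_k)\big).$$
Put $t_k=8\kappa\|x_k-\bar x\|/\delta$. If $t_k\le1/2$, then $x_k$ is within $\delta/2$ of $x^*$, and Lemma 3.1(a) gives $t_{k+1}\le t_k^2$. By (3.7), $t_K\le136\kappa^22^{-q}<1/2$. Therefore $t_{K+j}\le2^{-2^j}$ for all $j\ge0$, which proves (3.10). ∎

## 4. Convergence at Randomly Perturbed Solutions

We now show that the graph is flat near a typical point. Let $M_k(x)$ be the vector of all $k\times k$ minors of $J(x)$.

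**Lemma 4.1.** *Let $F$ be holomorphic near $B$, and suppose that*
$$\|M_k(x)-M_k(x^*)\|\le\tfrac1{12}\|M_k(x^*)\|,\qquad x\in B,\quad 1\le k\le\min(m,n).\tag{4.1}$$
*Then $F$ has a flat graph on $B$.*

*Proof.* Fix $\tau>0$. The space $\{(\tau v,J(x)v):v\in\mathbb C^n\}$ is spanned by the columns of $\binom{I}{J(x)/\tau}$. Let $\omega(x)$ be the vector of $n\times n$ minors of this matrix. Up to fixed signs and ordering,
$$\omega(x)=(1,\ \tau^{-1}M_1(x),\ \tau^{-2}M_2(x),\dots).$$
By (4.1), $\|\omega(x)-\omega(x^*)\|\le\|\omega(x^*)\|/12$. Hence
$$\frac{|\langle\omega(x),\omega(x^*)\rangle|}{\|\omega(x)\|\,\|\omega(x^*)\|}\ge\sqrt{1-12^{-2}}.$$
By the Cauchy-Binet formula, the left side is the product of the cosines of the principal angles between the spaces at $x$ and $x^*$. So every principal angle has sine at most $1/12$.

For subspaces of equal dimension, the largest such sine is the norm of the difference of the orthogonal projectors [20]. Thus the projectors at any two points of $B$ differ in norm by at most $1/6$, which gives (1.4). ∎

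The next two lemmas are versions of Kane's relative anticoncentration inequality [18] and of the slow growth of derivatives found by Kelley and Meka [19, Lemma 1.6]. We include proofs, which give explicit constants and a better dependence on the degree. They combine Kane's rotation argument with the classical proof of Kolmogorov's weak type inequality.

**Lemma 4.2.** *Let $p$ be a real vector-valued polynomial on $\mathbb R^n$ of degree at most $L$, and let $x$ be standard Gaussian. For $t>0$,*
$$\operatorname{Prob}\{\|\nabla p(x)\|_F>t\|p(x)\|\}\le240L/t.$$

*Proof.* We first show that every real trigonometric polynomial $T$ of degree at most $L$ satisfies
$$\frac1{2\pi}\operatorname{meas}\{\phi\in[0,2\pi):|T'(\phi)|>u|T(\phi)|\}\le\frac{2L}u,\qquad u>0.\tag{4.2}$$
We may assume that its exact degree $l$ is positive. With $z=e^{i\phi}$, write $T=Cz^{-l}\prod_{j=1}^{2l}(z-\alpha_j)$, where $\alpha_j\ne0$. Since $T'/T$ is real,
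$$\frac{T'}T=\operatorname{Im}g(z),\qquad g(z)=\frac12\sum_{j=1}^{2l}\frac{\alpha_j+z}{\alpha_j-z}.$$
Replacing $\alpha_j$ by $1/\bar\alpha_j$ does not change $\operatorname{Im}g$ on the unit circle. We may therefore take $|\alpha_j|\ge1$ in the definition of $g$. Then $\operatorname{Re}g\ge0$ in the unit disc and $g(0)=l$.

The rational function $\psi=2g/(g+u)$ is bounded on the disc. Its real part
$$\operatorname{Re}\psi=1+\frac{|g|^2-u^2}{|g+u|^2}$$
is nonnegative, and is at least one where $|g|\ge u$. Its mean on the circle is $\psi(0)\le2L/u$. This proves (4.2).

Now let $x,y,\xi$ be independent standard Gaussian vectors, and apply (4.2) to $T(\phi)=\xi^Tp(x\cos\phi+y\sin\phi)$. For each $\phi$, the pair $(x\cos\phi+y\sin\phi,\,-x\sin\phi+y\cos\phi)$ has the law of $(x,y)$. Averaging over $\phi$ gives
$$\operatorname{Prob}\{|\xi^T\nabla p(x)y|>u\,|\xi^Tp(x)|\}\le2L/u.\tag{4.3}$$

Fix $x$ with $\|\nabla p(x)\|_F>t\|p(x)\|$, and put $Z=\xi^T\nabla p(x)y$. Then $EZ^2=\|\nabla p(x)\|_F^2$ and $EZ^4\le9(EZ^2)^2$. By the Paley-Zygmund inequality, $|Z|>\|\nabla p(x)\|_F/2$ with probability at least $1/16$. Also $|\xi^Tp(x)|>3\|p(x)\|$ with probability less than $0.003$.

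For such $x$, the event in (4.3) with $u=t/6$ therefore has conditional probability at least $1/20$. The lemma follows. ∎

**Lemma 4.3.** *Let $p$ be as in Lemma 4.2 with $L\ge1$, let $x^*\sim N(\hat x,s^2I)$, and let $t>0$. With probability at least $1-240L(1+\log L)/t$,*
$$\|p(x)-p(x^*)\|\le\tfrac1{16}\|p(x^*)\|\qquad\text{for all }x\in\mathbb C^n\text{ with }\|x-x^*\|\le\frac s{17t}.$$

*Proof.* By an affine change of variables, assume $\hat x=0$ and $s=1$. Let $\nabla^jp$ be the array of all partial derivatives of order $j$. Apply Lemma 4.2 to $\nabla^{j-1}p$ with threshold $jt$, for $j=1,\dots,L$. The failure probabilities sum to at most $240L(1+\log L)/t$. Outside these events,
$$\|\nabla^jp(x^*)\|_F\le j!\,t^j\|p(x^*)\|,\qquad 1\le j\le L.$$
Taylor's formula and the Cauchy-Schwarz inequality give
$$\|p(x)-p(x^*)\|\le\sum_{j\ge1}17^{-j}\|p(x^*)\|=\tfrac1{16}\|p(x^*)\|.\qquad∎$$

We can now prove the main result.

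**Theorem 4.1.** *Let $P:\mathbb R^n\to\mathbb R^m$ be a nonconstant polynomial map of degree at most $D$, whose Jacobian has maximal rank $r$. Let $x^*\sim N(\hat x,s^2I)$, $0<\theta<1$ and $0<\delta\le\delta_0$, with $\delta_0$ as in (1.3). With probability at least $1-\theta$, the following hold for every $x_0\in\mathbb R^n$ with $\|x_0-x^*\|\le\delta/8$ and every $0<\varepsilon\le\delta/2$.*

*(a) Apply Algorithm 2.1 in exact arithmetic to $F=P-P(x^*)$, with the parameters of Theorem 3.2. It converges quadratically to a real solution of $P(x)=P(x^*)$, and comes within $\varepsilon$ of it in at most (3.10) iterations.*

*(b) Suppose that $P$ is given as a list of monomials with rational coefficients, that $x_0,\delta,\varepsilon$ are rational, and that $P(x^*)$ can be read to any requested number of bits. Then a rational point within $\varepsilon$ of a real solution can be computed deterministically. The number of bit operations, and of bits read, is polynomial in $D$ and the length of the input $(P,x_0,\delta,\varepsilon)$.*

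*Proof.* The polynomials $M_1,\dots,M_r$ have degree at most $L=rD$, and $M_k\equiv0$ for $k>r$. Apply Lemma 4.3 to each of the first $r$, with
$$t=240\,r^2D(1+\log(rD))/\theta.$$
Then $s/(17t)=\delta_0$, and the total failure probability is at most $\theta$. Outside this event, (4.1) holds. So $P-b$ has a flat graph on $B$ for every $b\in\mathbb R^m$.

We also have $A\neq0$. Otherwise the proof of Lemma 3.1(a), with arbitrarily small $a>0$, would make $P$ constant. Thus Assumption 3.1 holds, and (a) follows from Theorem 3.2.

For (b), put $a=\sum_{i,j}|A_{ij}|$ and let $Q$ be the least common denominator of the entries of $A$. By the Cauchy-Binet formula, the product of the squared positive singular values of the integer matrix $QA$ is a positive integer. Each singular value is at most $Qa$, and $Qa\ge1$. Hence
$$a/\sigma\le(Qa)^n.$$
Let $q\ge2$ be the least integer with $17\cdot2^{-q}\delta(Qa)^n\le\varepsilon$. It is polynomially bounded in $D$ and the input length.

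Read a rational $b$ with $\|b-P(x^*)\|\le2^{-q}a\delta/4$. Run Steps 1–4 for $F=P-b$ in rational arithmetic, rounding each $x_k$ to a dyadic grid with error at most $16^{-q}\delta/2$. By Theorem 3.1, $\|x_K-\bar x\|\le\varepsilon$ for a real $\bar x$ with $P(\bar x)=P(x^*)$.

All iterates lie within $\delta$ of $x_0$, so after rounding they have polynomial length. So do the numbers $\lambda_k$. Each of the at most $71q^2$ iterations evaluates (2.3), $P$ and $P'$, and solves a rational linear system. These operations take polynomial time. ∎

The iteration bound extends to analytic maps, with a logarithm taking the place of the degree.

**Theorem 4.2.** *Let $P$ be real analytic and extend holomorphically to a neighbourhood of the complex ball $\|x-\hat x\|\le4R$. Suppose that $\|P'\|\le M$ there, and that the maximal rank of $P'$ is $r\ge1$. Fix $0<c\le M$ and $0<\theta<1$. Define $\delta_0$ by (1.3) with*
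$$D=\lceil\log_2(100\sqrt r\,M/c)\rceil,$$
*and put $\delta=\min(R,\delta_0)$. Let $x^*\sim N(\hat x,s^2I)$.*

*Outside an event of probability at most $\theta$, the following holds. If $\|x^*-\hat x\|\le R$ and the $r$th singular value of $P'(x^*)$ is at least $c$, then conclusion (a) of Theorem 4.1 holds for every real $x_0$ within $\delta/8$ of $x^*$, with $\kappa\le2M/c$.*

*Proof.* The number $\|M_k(x)\|^2$ is the $k$th elementary symmetric function of the squared singular values of $P'(x)$. For $k\le r$, this gives $\|M_k\|\le(\sqrt rM)^k$ on the ball of radius $4R$. Under the stated conditions it also gives $\|M_k(x^*)\|\ge c^k$.

Let $p_k$ be the Taylor polynomial of $M_k$ at $\hat x$ of degree $kD$. On the ball of radius $2R$ about $\hat x$, which contains $B$, Cauchy's estimates give
$$\|M_k-p_k\|\le(\sqrt rM)^k2^{-kD}\le c^k/100\le\|M_k(x^*)\|/100.$$
The polynomials $p_k$ do not depend on $x^*$. Apply Lemma 4.3 to them as in the preceding proof. Outside an event of probability at most $\theta$, we get on $B$
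$$\|M_k(x)-M_k(x^*)\|\le\Big(\frac{1.01}{16}+0.02\Big)\|M_k(x^*)\|\le\frac1{12}\|M_k(x^*)\|.$$
By Lemma 4.1, the graph is flat.

Lemma 3.1(b), used with $x^*$ as the initial point, shows that $P'(x_0)$ is bounded below by $c/2$ on an $r$-dimensional subspace. Its rank is at most $r$, so $\sigma\ge c/2$. Theorem 3.2 now applies. ∎

## 5. Lower Bounds and Examples

We first compare Algorithm 2.1 with the two algorithms of [1]. For $N\ge1$, consider
$$P(\xi,\eta)=(u,\ \xi/N+u^2),\qquad u=\eta-\xi^2.\tag{5.1}$$
This map is injective and has degree four, so $\delta_0$ is independent of $N$. Its Jacobian determinant is $-1/N$. On any fixed bounded set, $\kappa$ is therefore of order $N$.

**Proposition 5.1.** *Let $x^*=(\xi^*,\eta^*)$ be arbitrary, $F=P-P(x^*)$ and $\rho>0$. Let $x_0$ have first coordinate $\xi^*+\rho$ and satisfy $u(x_0)=u(x^*)$. Suppose that every accepted step of a method satisfies*
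$$\|F(x_k)+J(x_k)d_k\|\le\|F(x_k)\|,\qquad\|F(x_k+d_k)\|\le\|F(x_k)\|.\tag{5.2}$$
*Then the method needs at least $\sqrt{\rho N/8}$ iterations to come within $\rho/2$ of $x^*$.*

*Proof.* All residuals are at most $\|F(x_0)\|=\rho/N$. The first components of $F(x_k)+J(x_k)d_k$ and $F(x_k+d_k)$ differ by the square of the first component of $d_k$. By (5.2), each step changes $\xi$ by at most $\sqrt{2\rho/N}$. The total change must be at least $\rho/2$. ∎

Both algorithms of [1] satisfy (5.2) for every choice of their parameters. For small fixed $\rho$, they need order $\sqrt\kappa$ iterations or more from a point to which Theorem 4.1 applies.

The example also shows why a tangential cone condition cannot replace Definition 1.1. Between $x^*$ and $x_0$, the linearization error is at least $\rho^2$, while $F$ changes only by $\rho/N$.

Under Assumption 3.1 alone, some dependence on $\kappa$ is unavoidable. The proof uses a resisting oracle in the manner of [23].

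**Proposition 5.2.** *Let $l\ge2$ and $n=m=l^2$. Consider any deterministic method that uses at most $l-1$ evaluations of $(F,J)$. There is a quadratic system satisfying Assumption 3.1, with $x_0=0$, $\delta=8\sqrt l$ and $\kappa=(234\sqrt l)^{l-1}$, on which the output is at distance at least one from the unique solution.*

*Proof.* Split $\mathbb R^n$ into orthogonal subspaces $E_1,\dots,E_l$ of dimension $l$. Let $\rho=1/(234\sqrt l)$, and let $\Lambda$ act on $E_j$ as multiplication by $\rho^j$. For unit vectors $v_j\in E_j$, put
$$F(x)=\Lambda\Big(x-v_1-\sum_{j<l}(v_j^Tx)^2v_{j+1}\Big).$$
The unique zero is $x^*=\sum_jv_j$, of norm $\delta/8$, and $J(0)=\Lambda$. We have
$$J(x)=(I-H(x))\Lambda,\qquad H(x)=2\rho\sum_{j<l}(v_j^Tx)\,v_{j+1}v_j^T.$$
On $B$, $\|H(x)\|\le18\rho\sqrt l=1/13$. Thus
$$\|(J(x)-J(y))v\|\le\tfrac2{13}\|\Lambda v\|\le\tfrac16\|J(x)v\|,$$
and (1.4) holds with $w=v$.

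We may assume that there are exactly $l-1$ queries $z_1,\dots,z_{l-1}$. On receiving $z_j$, choose $v_j$ orthogonal to $z_1,\dots,z_j$. At the end, choose $v_l$ orthogonal to all queries. Then $F(z_j)$ and $J(z_j)$ depend only on $v_1,\dots,v_j$, so the answers are consistent with both $v_l$ and $-v_l$. The two resulting solutions are at distance two from each other, and the output is at distance at least one from one of them. ∎

Here $l$ is of order $\log\kappa/\log\log\kappa$. We do not know whether the exponent two in (3.10) is optimal.

The randomness of $x^*$ cannot be dropped from Theorem 4.1(b) unless $\mathrm P=\mathrm{NP}$. A solvable subset sum instance with weights $w_i$ and target $W$ gives the system
$$\xi_i(\xi_i-\rho)=0\quad(1\le i\le n),\qquad\sum_iw_i\xi_i=\rho W.$$
All solutions lie within $\rho\sqrt n$ of the origin, and a point within $\rho/3$ of one reveals a valid subset. An exponentially small $\rho$ adds only polynomially many bits to the input.

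Finally, Theorem 4.1 applies without any estimate of singular values to the following problems.

* **Tensor decomposition.** Take $P=\sum_{i=1}^R a_i\otimes b_i\otimes c_i$ with factors in $\mathbb R^l$, so that $n=3lR$ and $D=3$. Every $R$ is allowed, including the generic rank, which is of order $l^2$. By comparison, the local guarantees in [22] assume incoherent factors and $R=o(l^{3/2})$.
* **Matrix completion and distance geometry.** Let $P$ list any set of entries of a product $YZ^T$, or the squared edge lengths of any graph placed in a Euclidean space. Then $D=2$, and no condition on the pattern is needed.
* **Moment equations.** Take the power sums of Section 1, with $D=n$. Here $\kappa$ is exponentially large.

In each case, after a Gaussian perturbation of the true parameters of inverse polynomial size, an initial guess of suitable inverse polynomial accuracy can with high probability be refined to any accuracy in polynomial time. The data must be correspondingly precise, and the iterates are carried to $O(q)$ bits relative to $\delta$. We make no claim about fixed precision arithmetic and report no numerical experiments.
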